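# The Price of Good Selection in Fixed-Budget Knockout Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-budget knockout-tournament ($\mathcal{FBKT}$) procedure selects among $k$ alternatives with a budget linear in $k$. Its guarantee of selecting an alternative within $\delta$ of the best is obtained by adding up the errors of all rounds. We determine how much of this accumulation is real. We assume normal observations whose pairwise differences have variance at most $\sigma^2$, fresh observations in every match, random pairing, and $k$ a power of two. For every allocation of the budget to the rounds, we prove a variational lower bound on the worst-case probability of bad selection. The bound has the correct exponent, uniformly in $k$, when the match sizes are nondecreasing and large compared with the logarithm of the round number. Consequently, as $k\to\infty$ and $\alpha\to0$ with $\log k/\log(1/\alpha)\to\rho$, the least budget that gives the procedure error probability at most $\alpha$ is $(4\Gamma(\rho)+o(1))k\sigma^2\delta^{-2}\log(1/\alpha)$, where $\Gamma(\rho)$ is the value of an explicit convex program. The factor $\Gamma(\rho)$ is the cost of good selection relative to indifference-zone selection. It equals one exactly when $\rho\ge1/2$, and it equals $3+2\sqrt2$ at $\rho=0$. For the allocation rules proposed with the procedure, we also find the exact limit of the worst-case probability of good selection. Two examples show that this limit can fail under sorted pairing and under seeding.

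## 1. Introduction

Ranking and selection (R&S) is the problem of finding, by simulation, the alternative with the largest mean among $k$ candidates (Bechhofer 1954). When $k$ is large, the first question about a procedure is how fast its budget must grow with $k$. Hong et al. (2022) show that a static allocation needs order $k\log k$ observations to keep the *probability of correct selection* (PCS) away from zero. Their $\mathcal{FBKT}$ procedure, built on the knockout tournament of Zhong and Hong (2022), needs only order $k$. Linear budgets also suffice for a version of sequential halving (Zhao et al. 2023) and for greedy procedures (Li et al. 2025). Knockout tournaments remain attractive because each comparison involves only two alternatives, which suits both parallel computing and common random numbers (CRNs).

A guarantee on the PCS needs the indifference-zone (IZ) assumption that the best mean exceeds all others by some $\delta>0$. With many alternatives this is hard to justify. A more useful criterion is the *probability of good selection* (PGS), the probability that the selected mean is within $\delta$ of the best. An IZ guarantee does not automatically carry over to the PGS (Eckman and Henderson 2021). In a tournament, the best alternative may lose to a slightly worse one, which loses to a slightly worse one again, until the winner is bad.

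The standard remedy splits $\delta$ into a tolerance for each round. It is used in median elimination (Even-Dar et al. 2002), in the knockout algorithm of Falahatgar et al. (2017), and in Proposition 1 of Hong et al. (2022). It gives the right order in $k$, but leaves open whether the errors of a randomly paired tournament really accumulate, and at what cost.

In this paper, we answer this question for normal observations and $k$ a power of two. Spreading a loss of $\delta$ over several matches makes the required upsets more likely. However, it also requires particular alternatives to meet in particular rounds, which random pairing makes unlikely. Adding many such alternatives does not help, because one of them, or one nearly as good, then wins. We obtain the following results.

1. **The error exponent.** This tradeoff defines a quantity $I$, given in Equation (3). For every allocation of the budget, the worst-case probability of bad selection is at least $e^{-I-o(I)}$ (Theorem 1). It is $e^{-I+o(I)}$, uniformly in $k$, when the match sizes $n_r$ are nondecreasing in the round $r$ and $\min_r n_r/\log(r+1)\to\infty$ (Theorem 2).
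2. **The large-$k$ limit.** For fixed match sizes with $n_r/\log r\to\infty$, the worst-case PGS has the same limit as the worst-case PCS under the IZ assumption (Theorem 3).
3. **The least budget.** For large $k$ and small error probability $\alpha$, good selection costs the procedure no more than IZ selection, to first order, exactly when $\alpha\ge k^{-2-o(1)}$. For smaller $\alpha$, every allocation pays a premium, which rises to a factor of $3+2\sqrt2\approx5.83$ (Theorem 4).

The closest guarantees are those of Hong et al. (2022) and Falahatgar et al. (2017), which do not identify the leading constant. Hassidim et al. (2020) obtain a sharp constant for elimination algorithms with independent alternatives when $\alpha\ge1/k$. Their algorithm is not a tournament, but we borrow their idea of treating separately the cases of few and many nearly best alternatives. Adler et al. (2017) study winning probabilities in random knockout tournaments with Bradley–Terry matches. A recent preprint (arXiv:2612.38991) studies knockout procedures that reuse observations across rounds, which our results do not cover.

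Section 2 sets up the problem and proves the lower bound, and Section 3 proves the matching upper bounds. Section 4 derives the consequences for the budget. Section 5 treats other pairing rules, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Lower Bound Analysis for the Knockout-Tournament Procedure

In this section, we describe the model, recall the known guarantees, and then construct the difficult instances.

### 2.1. Problem Formulation

There are $k=2^R$ alternatives with means $\mu_1,\ldots,\mu_k$. The constants $\delta,\sigma>0$ are fixed. The following assumption is in force throughout.

**Assumption 1.** *The observations $X_1,\ldots,X_k$ from one replication are jointly normal, with $\mathrm{Var}(X_a-X_b)\le\sigma^2$ for all $a,b$. Replications are independent, and different matches use different replications.*

The means are unrestricted, and CRNs may be used within a match. We call $\Delta_a=(\max_b\mu_b-\mu_a)/\delta$ the *gap* of alternative $a$.

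A *schedule* is a vector $\mathbf n=(n_1,\ldots,n_R)$ of positive integers. Round $r$ of the $\mathcal{FBKT}$ procedure starts with $k_r=2^{R-r+1}$ survivors and pairs them uniformly at random. Each survivor receives $n_r$ new observations. In each pair, the one with the larger average of these observations advances, and a fair coin breaks ties. The budget used is $\sum_rk_rn_r$.

Let $W$ be the gap of the winner, so that $\mathrm{PGS}=\mathbb P(W\le1)$. We study
$$\beta(\mathbf n)=\sup\mathbb P(W>1),$$
where the supremum is over all instances satisfying Assumption 1.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put $v_r=\sigma^2/(n_r\delta^2)$, and $v(J)=\sum_{r\in J}v_r$ for a set $J$ of rounds. If $a$ meets $b$ in round $r$ and $g=\Delta_b-\Delta_a\ge0$, then
$$\mathbb P(b\text{ beats }a)\le\bar\Phi\left(g/\sqrt{v_r}\right)\le\tfrac12e^{-g^2/(2v_r)}.\tag{1}$$
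The first inequality is an equality for independent alternatives with common variance $\sigma^2/2$.

Random pairing in every round is equivalent to placing the alternatives uniformly at random on the leaves of a complete binary tree, the *bracket*. We use both descriptions. A *block* is the set of leaves below a node. The *path* of a survivor is the sequence of matches leading from its position to the final. In each of these matches, the *holder* is the participant who arrives along the path, and the *challenger* is the other one.

### 2.2. Existing Guarantees

Under the IZ assumption, every inferior alternative has gap at least one. By Equation (1), the worst-case PCS is then exactly $\prod_{r=1}^R\Phi(1/\sqrt{v_r})$. It is attained by the *slippage configuration*, in which all inferior alternatives have gap one.

For a budget $\eta k$ and an integer $\phi\ge2$, the allocation rule of Hong et al. (2022) gives
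$$n_r=\left\lfloor\frac{\eta\,r}{2\phi(\phi-1)}\left(\frac{2(\phi-1)}{\phi}\right)^r\right\rfloor,\qquad\eta\ge2\phi^2.\tag{2}$$
Write $z=\eta\delta^2/\sigma^2$. For $\phi\ge3$, their Proposition 1 gives $\mathrm{PGS}\ge\exp(-C_\phi/z)$ with an explicit constant $C_\phi$. Its proof works for any pairing, and it does not cover $\phi=2$.

### 2.3. Lower Bound Analysis

For a nonempty set $J\subseteq\{1,\ldots,R\}$, let $c(J)=\sum_{r\in J,\ r<\max J}\log k_r$. Define
$$I=I(\mathbf n)=\min_{J\ne\emptyset}\left\{\frac1{2v(J)}+c(J)\right\}.\tag{3}$$
The first term is the cost of losing $\delta$ in total through upsets in the rounds $J$. The second is the cost of meeting a prescribed opponent in all of these rounds but the last. The numbers $\log_2k_r$ in $c(J)$ are distinct integers, each at least two, so
$$c(J)\ge(|J|-1)^2/4.\tag{4}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $k=2^R$ and every schedule,*
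$$\log\beta(\mathbf n)\ge-I-C_0\sqrt{I+2}\,\log(I+2).$$
*This remains true if the supremum is restricted to independent alternatives with common variance $\sigma^2/2$.*

*Proof.* Let $J=\{r_1<\cdots<r_j\}$ attain the minimum in Equation (3). Put $t=R-r_1+1$ and $M=jt$, and fix $\xi>0$. We use a staircase of means with types $0,1,\ldots,j$. Type $i$ has mean $-\delta d_i$, where
$$d_0=0,\qquad d_i=(1+\xi)\,\frac{v_{r_1}+\cdots+v_{r_i}}{v(J)}.$$
The alternatives are independent with variance $\sigma^2/2$, and their types are drawn independently from a common law. If type $0$ is present and the winner has type $j$, the selection is bad. The probability of this event is therefore at most $\beta(\mathbf n)$.

*Step 1: Any law can be produced in round $r_1$.* If the types entering round $r$ are independent with law $p$, the types leaving it are independent with law
$$(T_rp)(a)=2p(a)\sum_bp(b)\,\Phi\left(\frac{d_b-d_a}{\sqrt{v_r}}\right).$$
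The map $T_{r_1-1}\circ\cdots\circ T_1$ is continuous and sends each face of the probability simplex into itself. Any such map is onto. Indeed, its straight-line homotopy to the identity keeps the boundary in the boundary, so it has degree one at every interior point, and its image is closed. We may thus prescribe the law of the types entering round $r_1$.

*Step 2: Choice of the law.* For $1\le i<j$, let $\lambda_r(i)=2\Phi((d_j-d_i)/\sqrt{v_r})\in[1,2]$. Define $\pi_r(i)$ for $r_1\le r\le R$ by
$$\pi_{r_i}(i)=\frac1{Mk_{r_i}},\qquad\pi_{r+1}(i)=\lambda_r(i)\pi_r(i).$$
Then $\pi_r(i)\le\pi_R(i)\le2^{R-r_i}/(Mk_{r_i})=1/(2M)$, so $\sum_r\sum_i\pi_r(i)\le1/2$.

Let $p_{r_1}$ put mass $\pi_{r_1}(i)$ on type $i$ for $1\le i<j$, and the remaining mass on type $j$. Set $p_{r+1}=T_rp_r$. For $1\le i<j$, the definition of $T_r$ gives
$$\lambda_r(i)\,p_r(i)\,p_r(j)\le p_{r+1}(i)\le\lambda_r(i)\,p_r(i).$$
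The right inequality gives $p_r(i)\le\pi_r(i)$. This implies the first bound below, and the left inequality then gives the second:
$$\prod_{r=r_1}^Rp_r(j)\ge\frac12,\qquad p_{r_i}(i)\ge\frac1{2Mk_{r_i}}\quad(1\le i<j).\tag{5}$$
By Step 1, we can arrange that each survivor entering round $r_1$ has type $0$ with probability $1/k_{r_1}$, and otherwise has law $p_{r_1}$.

*Step 3: Descent of the staircase.* With probability $(1-1/k_{r_1})^{k_{r_1}-1}\ge1/e$, exactly one of these survivors has type $0$. Condition on this event and on its position. The challengers on its path come from disjoint blocks, so their types are independent with laws $p_{r_1},\ldots,p_R$.

Consider the event that the challenger has type $i$ in round $r_i$ for each $i<j$, and type $j$ in all other rounds. By Equation (5), it has probability at least $\frac12(2M)^{-(j-1)}e^{-c(J)}$. Condition on it as well.

If the holder enters round $r_i$ with type at least $i-1$, the winner of that match has type at least $i$ with probability at least $\bar\Phi((d_i-d_{i-1})/\sqrt{v_{r_i}})$. A match against type $j$ cannot lower the holder's type. Multiplying these bounds and letting $\xi\downarrow0$, we obtain
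$$\beta(\mathbf n)\ge\frac{e^{-c(J)}}{2e\,(2jt)^{j-1}}\prod_{r\in J}\bar\Phi\left(\frac{\sqrt{v_r}}{v(J)}\right).\tag{6}$$

Finally, use $\bar\Phi(y)\ge e^{-y^2/2}/(\sqrt{2\pi}(1+y))$ for $y\ge0$. The arguments of $\bar\Phi$ in Equation (6) are at most $\sqrt{2I}$, and their squares sum to $1/v(J)$. Equation (4) gives $j\le1+2\sqrt I$. If $j\ge2$, then $t\log2\le c(J)\le I$. Taking logarithms in Equation (6) proves the theorem. $\square$

A single round $J$ corresponds to the slippage configuration. Theorem 1 shows that staircases can be much harder, even though the pairing is random.

## 3. Tightness of the Lower Bound

In this section, we first show that no instance is substantially harder than a staircase. We then find the exact limit of $\beta(\mathbf n)$ when the match sizes are fixed and $k$ grows.

### 3.1. Analysis of the Error Exponent

We consider a sequence of schedules, along which $R$ may vary in any way.

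**Assumption 2.** *Each schedule is nondecreasing, and $\Lambda=\min_{r\le R}1/(v_r\log(r+1))\to\infty$ along the sequence.*

The rules in Equation (2) satisfy Assumption 2 whenever $\eta\to\infty$, regardless of $k$.

We need four lemmas, which hold for every schedule and are proved in Appendix A. Write $q(\epsilon)=\sum_{r\le R}\bar\Phi(\epsilon/\sqrt{v_r})$. The first lemma does not use the randomness of the pairing.

**Lemma 1.** *Condition on the bracket and on the rounds before $t$, and choose a survivor, with gap $y$. Let $S=\{t,\ldots,R\}$. Then, for $x>0$,*
$$\mathbb P(W\ge y+x)\le2^{|S|}e^{-x^2/(2v(S))}.$$

The second shows that, under random pairing, the losses of the rounds typically do not add up.

**Lemma 2.** *For every $\epsilon>0$ and every integer $s\ge6$,*
$$\mathbb P(W>(s+2)\epsilon)\le5s2^{-s}+8q(\epsilon).$$

The last two treat instances with many and with few nearly best alternatives.

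**Lemma 3.** *Suppose that $q(\epsilon)\le1/32$, that $1\le s\le R$, and that at least $4^s$ alternatives have gap less than $x$. Let $S$ be the set of the last $s$ rounds. Then*
$$\mathbb P(W>x+11\epsilon)\le2^se^{-2^s}+2^{-2^s}+2^se^{-\epsilon^2/(2v(S))}.$$

**Lemma 4.** *If $x>0$ and at most $m$ alternatives have gap less than $x$, then*
$$\mathbb P(W\ge x)\le\sum_{J\ne\emptyset}(2m)^{|J|-1}\exp\left(-\frac{x^2}{2v(J)}-c(J)\right).$$

**Theorem 2.** *Under Assumption 2, $I\to\infty$ and $\beta(\mathbf n)=\exp(-(1+o(1))I)$.*

*Proof.* We have $v_r\le1/(\Lambda\log2)$ for all $r$. By Equation (4),
$$I\ge\min_{j\ge1}\left\{\frac{\Lambda\log2}{2j}+\frac{(j-1)^2}4\right\}\to\infty.$$
Theorem 1 now gives the lower bound on $\beta(\mathbf n)$.

For the upper bound, fix $\epsilon\in(0,1/23)$ and set
$$x=1-11\epsilon,\qquad h=\lceil\epsilon^{-2}\rceil,\qquad s=\lceil\log_2(2I)\rceil,\qquad m=4^s.$$
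Then $hs=O(\log I)$, $m\le16I^2$, and $q(\epsilon)\le\sum_{r\ge1}(r+1)^{-\epsilon^2\Lambda/2}\to0$. Every instance falls into one of three cases. The bounds in each case are uniform over instances.

*Case 1: $R\le hs$.* Let $S$ be the set of all rounds. Since $c(S)\le(hs)^2$, we have $1/(2v(S))\ge I-(hs)^2$. Lemma 1, applied to a best alternative, gives $\mathbb P(W>1)\le e^{-I+o(I)}$.

*Case 2: $R>hs$, and at least $m$ alternatives have gap less than $x$.* Let $S$ be the last $s$ rounds and $S'$ the last $hs$ rounds. The schedule is nondecreasing, so $v(S')\ge h\,v(S)$. Hence
$$\frac{\epsilon^2}{2v(S)}\ge\frac1{2v(S')}\ge I-c(S')\ge I-(hs)^2.$$
Since $2I\le2^s\le4I$, Lemma 3 gives $\mathbb P(W>1)\le e^{-I+o(I)}$.

*Case 3: Fewer than $m$ alternatives have gap less than $x$.* Since $x^2\ge1-22\epsilon$, Lemma 4 gives
$$\mathbb P(W>1)\le e^{-(1-23\epsilon)I}\sum_{J\ne\emptyset}(2m)^{|J|-1}\exp\left(-\frac{\epsilon}{2v(J)}-\epsilon c(J)\right).\tag{7}$$
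The singletons contribute at most $\sum_{r\ge1}(r+1)^{-\epsilon\Lambda/2}=o(1)$ to the sum.

For $|J|\ge2$, let $J'=J\setminus\{\max J\}$. Given $J'$, there are at most $\prod_{r\in J'}(R-r+1)$ choices of $\max J$. Writing $i=R-r+1$, we see that these sets contribute at most
$$\prod_{i\ge1}\left(1+2m\,i\,2^{-\epsilon i}\right)=\exp\left(O(\log^2m)\right).$$
The equality holds because the first $O(\log m)$ factors are each $O(m)$, and the remaining factors have a bounded product. The sum in Equation (7) is therefore at most $e^{o(I)}$.

In all three cases, $\mathbb P(W>1)\le\exp(-(1-23\epsilon)I+o(I))$. Letting $\epsilon\downarrow0$ proves the theorem. $\square$

Theorem 1 uses only independent alternatives with equal variances. Thus, for a given $\sigma^2$, unequal variances and correlations do not change the worst-case exponent.

### 3.2. The Limit with Fixed Match Sizes

When the match sizes are fixed and $k\to\infty$, staircases become too unlikely to matter. We can then find the worst-case probability itself.

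**Theorem 3.** *Let $n_1,n_2,\ldots$ be fixed positive integers with $n_r/\log r\to\infty$. Then*
$$\lim_{R\to\infty}\bigl(1-\beta(n_1,\ldots,n_R)\bigr)=\prod_{r=1}^\infty\Phi\left(\frac{\delta\sqrt{n_r}}\sigma\right)>0.$$

*Proof.* The growth condition gives $\sum_{r\ge1}\bar\Phi(g/\sqrt{v_r})<\infty$ for every $g>0$. Hence $P(g)=\prod_{r\ge1}\Phi(g/\sqrt{v_r})$ is positive and continuous on $(0,\infty)$. Slippage configurations with gap slightly larger than one show that the upper limit is at most $P(1)$.

For the lower limit, fix $\epsilon,\gamma\in(0,1)$. Choose $s\ge6$ with $5s2^{-s}\le\gamma/2$, and then $t$ with
$$8\sum_{r>t}\bar\Phi\left(\frac{\epsilon}{(s+2)\sqrt{v_r}}\right)\le\frac\gamma2.$$
Call an alternative *strong* if its gap is at most $1-\epsilon$. Apply Lemma 2 to the rounds after $t$. If a strong alternative survives round $t$, the selection is good with conditional probability at least $1-\gamma$.

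Choose $m$ with $(1-2^{-t})^m\le\gamma$. If there are at least $m2^t$ strong alternatives, they occupy at least $m$ blocks of size $2^t$. A match that contains a strong alternative has a strong winner with probability at least $1/2$. Given the bracket, these blocks therefore have strong winners independently, each with probability at least $2^{-t}$. So a strong alternative survives round $t$ with probability at least $1-\gamma$.

If there are fewer strong alternatives, fix a best one. Its block contains another strong alternative with probability at most $m4^t/(k-1)$. When the block contains no other, the best one wins it with probability at least $P(1-\epsilon)$.

The lower limit is thus at least $\min\{1-\gamma,P(1-\epsilon)\}-\gamma$. Now let $\gamma$ and $\epsilon$ decrease to zero. $\square$

Theorem 3 covers every rule in Equation (2), including $\phi=2$. As an illustration, take the parameters of the first experiment of Hong et al. (2022): $\eta=1500$, $\delta=0.1$, $\sigma^2=2$ and $\phi=3$. Their bound on the PGS evaluates to about $e^{-880}$. The exact worst-case limit is $0.819\times0.932\times0.982\times\cdots\approx0.75$.

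## 4. The Sampling Budget for Good Selection

In this section, we first optimize over all schedules and then return to specific allocation rules.

### 4.1. The Least Budget

Let $N^*(k,\alpha)$ be the least budget of a schedule with $\beta(\mathbf n)\le\alpha$, and write $L=\log(1/\alpha)$.

As a benchmark, the least budget that gives $\mathrm{PCS}\ge1-\alpha$ under the IZ assumption is $(4+o(1))k\sigma^2L/\delta^2$ as $k\to\infty$ and $\alpha\to0$. Indeed, the product in Section 2.2 forces $n_r\ge(2-o(1))\sigma^2L/\delta^2$ in every round, and $n_r=\lceil2\sigma^2(L+r\log2)/\delta^2\rceil$ suffices.

For $\rho\in[0,\infty]$, with the convention $0\cdot\infty=0$, define
$$\Gamma(\rho)=\inf\left\{\sum_{r\ge1}\frac{2^{-r}}{u_r}\;:\;u_r>0,\quad\frac1{\sum_{r\in J}u_r}+(|J|-1)\rho\ge1\ \text{ for all finite }J\ne\emptyset\right\}.\tag{8}$$
Each constraint is either vacuous or equivalent to a linear one, so this is a convex program. The next theorem is proved in Appendix C.

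**Theorem 4.** *Let $k=2^R\to\infty$ and $\alpha\to0$, with $\log k/\log(1/\alpha)\to\rho\in[0,\infty]$. Then*
$$N^*(k,\alpha)=(\Gamma(\rho)+o(1))\,\frac{4k\sigma^2\log(1/\alpha)}{\delta^2}.$$
*Moreover:*

1. *$\Gamma(\rho)=1$ for $\rho\ge1/2$.*
2. *$\Gamma(\rho)\ge2(1-\rho)>1$ for $\rho<1/2$, and $\Gamma(\rho)=2(1-\rho)$ for $1/4\le\rho\le1/2$.*
3. *$\Gamma$ is nonincreasing, and $\Gamma(0)=3+2\sqrt2$.*

Thus splitting the tolerance is unnecessary, to first order, when $\alpha\ge k^{-2}$. At the other extreme it cannot be improved. When $\rho=0$, the constraints reduce to $\sum_ru_r\le1$, which amounts to giving round $r$ the tolerance $u_r\delta$.

The premium is a feature of the tournament. By the union bound, equal allocation on common replications needs only $k\lceil2\sigma^2(L+\log k)/\delta^2\rceil$ observations. For $\rho<1$, it therefore has a smaller worst-case budget than every knockout schedule.

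### 4.2. Specific Allocation Rules

Theorem 2 also gives the error probability of each rule at its least favorable number of alternatives. The proof of the following proposition is in Appendix B.

**Proposition 1.** *For the rule in Equation (2), let $\bar\beta_\phi=\sup_R\beta(\mathbf n)$. As $z=\eta\delta^2/\sigma^2\to\infty$,*
$$-\log\bar\beta_2\sim\frac z{4\log z},\qquad-\log\bar\beta_\phi\sim\frac z{4\phi(\phi-1)\log\frac{2\phi-2}{\phi-2}}\quad(\phi\ge3).$$
*For the constant schedule $n_r=n$, let $y=n\delta^2/\sigma^2\to\infty$ with $R\ge y^{1/3}$ and $\log R=o(y)$. Then*
$$-\log\beta(\mathbf n)\sim\tfrac32(\log2)^{1/3}(y/2)^{2/3}.$$

Under the IZ assumption, the error of each of these schedules decays exponentially in the budget per alternative. Without it, this decay fails for the constant schedule, and it fails to hold uniformly in $k$ for $\phi=2$.

Among integers $\phi\ge3$, the denominator equals $48\log2$ at $\phi=3$ and is larger for $\phi\ge4$. Hence $\phi=3$, the value recommended by Hong et al. (2022), has the best exponent uniformly in $k$.

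## 5. The Role of the Pairing Rule

Two examples show that Theorem 3 depends on random pairing. Both are proved in Appendix B.

### 5.1. Pairing Neighbors

**Proposition 2.** *Use Equation (2) with $\phi=2$ and any fixed $\eta\ge8$, but place the alternatives in the bracket in the order of their means. There are instances with independent alternatives of common variance $\sigma^2/2$ on which $\mathrm{PGS}\to0$ as $k\to\infty$.*

The restriction $\phi\ge3$ in Proposition 1 of Hong et al. (2022) therefore cannot be removed by an argument that works for every pairing.

### 5.2. Seeding

The seeded procedure $\mathcal{FBKT}^{\mathcal S}$ of Hong et al. (2022) first takes $n_0$ observations from each alternative. In every round, it ranks the survivors by their cumulative sample means and pairs the highest with the lowest, the second highest with the second lowest, and so on. Let $v_0=\sigma^2/(n_0\delta^2)$.

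**Proposition 3.** *For every $k=2^R\ge4$ and $x\in(0,1)$, the worst-case probability of bad selection of $\mathcal{FBKT}^{\mathcal S}$ is at least*
$$\bar\Phi\left(\frac x{\sqrt{v_0}}\right)\bar\Phi\left(\frac{1-x}{\sqrt{v_1}}\right)\bar\Phi\left(\frac x{\sqrt{v_2}}\right).$$
*With the recommended settings $\phi=3$ and $n_0=\lfloor\eta/10\rfloor$, it is therefore at least $\exp(-(\frac{107}{137}+o(1))\frac z{18})$ as $z\to\infty$. For the unseeded procedure with $\phi=3$, $\lim_{k\to\infty}\beta(\mathbf n)=\exp(-(1+o(1))\frac z{18})$.*

Seeding can thus make the worst case exponentially worse, although it uses more observations. The example has unequal variances, and it does not contradict the gains that Hong et al. (2022) observe on their test problems.

## 6. Concluding Remarks

We have determined how errors accumulate in a randomly paired knockout tournament with normal observations. Under Assumption 2, staircases of means attain the worst-case error exponent. To first order, they add nothing to the least budget when $\alpha\ge k^{-2}$, and they multiply it by up to $3+2\sqrt2$ for smaller $\alpha$. The analysis is for $k$ a power of two and for matches of predetermined size with fresh observations. It does not cover byes, sequential matches, or reused observations, and the exact worst case of the seeded procedure remains open.

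## Appendix A: Proof of Lemmas

### A.1. Proof of Lemma 1

Follow the path of the chosen survivor, and let $D_r$ be the change in the holder's gap caused by round $r$. Then $W=y+\sum_{r\in S}D_r$.

Given the earlier rounds, $D_r$ is positive only if the challenger is worse by some known $g>0$ and wins. By Equation (1), for $\theta>0$,
$$\mathbb E\left[e^{\theta D_r}\mid\text{earlier rounds}\right]\le1+\sup_{g>0}e^{\theta g-g^2/(2v_r)}\le2e^{\theta^2v_r/2}.$$
Multiply over $r\in S$ and apply Markov's inequality with $\theta=x/v(S)$. $\square$

### A.2. Proof of Lemma 2

Write $q=q(\epsilon)$ and $\theta=s2^{-s}<1/8$. We may assume that $q\le1/8$.

For $r=1,\ldots,R+1$, consider the survivors after $r-1$ rounds. Let $a_r$ be the fraction of them with gap at most $\epsilon$, and $b_r$ the fraction with gap at most $2\epsilon$. Let $\tau$ be the first $r$ with $b_r\ge\theta$ or $k_r\le2^s$.

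*Before round $\tau$.* Let $r<\tau$, and consider a survivor with gap at most $\epsilon$. Its opponent has gap at most $2\epsilon$ with probability at most $b_r<\theta$. Any other opponent beats it with probability at most $q$. Hence
$$\mathbb E[a_{r+1}\mid\text{earlier rounds}]\ge2(1-\theta-q)a_r\ge\tfrac32a_r.$$
If $\tau>1$, then $a_\tau\le2b_{\tau-1}<2\theta$. Therefore
$$\mathbb E\sum_{r<\tau}a_r\le2\,\mathbb E[a_\tau-a_1]\le4\theta.$$
Fix a best alternative. It is eliminated in round $r$ with conditional probability at most $a_r+\bar\Phi(\epsilon/\sqrt{v_r})$. So it is eliminated before round $\tau$ with probability at most $4\theta+q$.

*From round $\tau$ on.* Condition on the earlier rounds, and suppose that the best alternative is still present. On any given path, with probability at least $1-q$, no holder loses to a challenger that is worse by more than $\epsilon$. If $k_\tau\le2^s$, at most $s$ rounds remain, so $W\le s\epsilon$ with probability at least $1-q$.

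If $k_\tau>2^s$, then $b_\tau\ge\theta$. Place the survivors in a random bracket. A given block of $2^s$ of them contains no gap of at most $2\epsilon$ with probability at most $(1-\theta)^{2^s}\le e^{-s}$. Its winner therefore has gap at most $(s+2)\epsilon$ with probability at least $1-e^{-s}-q$.

After $s$ more rounds, the expected fraction of survivors with gap at most $(s+2)\epsilon$ is thus at least $1-e^{-s}-q$. This fraction is a submartingale, because the better participant of each match wins with probability at least $1/2$. Its final value is the indicator of $\{W\le(s+2)\epsilon\}$.

The total probability of failure is at most $4\theta+e^{-s}+2q\le5s2^{-s}+8q$. $\square$

### A.3. Proof of Lemma 3

Divide the bracket into the $2^s$ blocks whose winners play the last $s$ rounds. A given block contains no gap less than $x$ with probability at most $(1-2^{-s})^{4^s}\le e^{-2^s}$. A union bound over the blocks gives the first term.

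Now condition on the members of each block, and suppose that every block contains a gap less than $x$. The blocks are independent, randomly paired tournaments. Apply Lemma 2 to each of them, with its parameter $s$ equal to $8$ and gaps measured from the best member of the block. Each block winner has gap less than $x+10\epsilon$ with probability at least $1-5/32-1/4>1/2$. All blocks fail with probability at most $2^{-2^s}$.

If some block succeeds, Lemma 1 applied to its winner gives the third term. $\square$

### A.4. Proof of Lemma 4

Let $a_0$ be a fixed best alternative. Let $a_i$ be the alternative that eliminates $a_{i-1}$, and let $r_i$ be the round in which it does so. If $W\ge x$, there is a first $j\ge1$ with $\Delta_{a_j}\ge x$.

Fix $J=\{r_1<\cdots<r_j\}$ and one of the at most $m^{j-1}$ choices of $a_1,\ldots,a_{j-1}$. Put $g_i=(\Delta_{a_i}-\Delta_{a_{i-1}})^+$ for $i<j$, and $g_j=x-\Delta_{a_{j-1}}$. Then $\sum_ig_i\ge x$.

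For $i<j$, given the earlier rounds, $a_{i-1}$ meets $a_i$ in round $r_i$ with probability at most $1/(k_{r_i}-1)\le2/k_{r_i}$. It then loses with probability at most $\exp(-g_i^2/(2v_{r_i}))$. In round $r_j$, alternative $a_{j-1}$ loses to an opponent of gap at least $x$ with conditional probability at most $\exp(-g_j^2/(2v_{r_j}))$.

By the Cauchy–Schwarz inequality, $\sum_ig_i^2/v_{r_i}\ge x^2/v(J)$. Multiplying the conditional probabilities and summing over all choices proves the lemma. $\square$

## Appendix B: Proof of Propositions

### B.1. Proof of Proposition 1

For the rule in Equation (2), Assumption 2 holds as $z\to\infty$ for every choice of $R=R(z)$. Theorem 2 is therefore uniform in $R$, and $-\log\bar\beta_\phi\sim\inf_RI$. With $b=\phi/(2\phi-2)$, we have, uniformly in $r$,
$$v_r=(1+o(1))\,\frac{2\phi(\phi-1)}z\cdot\frac{b^r}r.$$

*The case $\phi\ge3$.* For every $R$,
$$\frac1{2\sum_{r\ge1}v_r}\le I\le\frac1{2\sum_{r\le R}v_r}+R^2.$$
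Divide by $z$, let $z\to\infty$, and then let $R\to\infty$. The claim follows from $\sum_{r\ge1}b^r/r=\log\frac{2\phi-2}{\phi-2}$.

*The case $\phi=2$.* Here $v_r=(4+o(1))/(zr)$. Taking $R=\lceil\sqrt z/\log z\rceil$ and letting $J$ contain all rounds gives $I\le(1+o(1))z/(4\log z)$.

Conversely, consider any $R$ and $J$. If $|J|\ge\sqrt z$, Equation (4) gives $c(J)\ge(1-o(1))z/4$. Otherwise $v(J)\le(2+o(1))(\log z)/z$. In both cases, the expression minimized in Equation (3) is at least $(1-o(1))z/(4\log z)$.

*The constant schedule.* Assumption 2 holds because $\Lambda=y/\log(R+1)\to\infty$. Among sets of size $j$, the last $j$ rounds minimize $c(J)$. Hence
$$I=\min_{1\le j\le R}\left\{\frac y{2j}+\left(\frac{j(j+1)}2-1\right)\log2\right\}.$$
The unconstrained minimizer satisfies $j\sim(y/(2\log2))^{1/3}$, so it is eventually less than $R$. Substituting it gives the claim. $\square$

### B.2. Proof of Proposition 2

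Let $R\ge4$. Group $0$ is the first leaf, and for $1\le i\le R$, group $i$ consists of leaves $2^{i-1}+1,\ldots,2^i$. Give every member of group $i$ the gap $2i/R$. In round $i$, the winner of group $i$ meets the winner among groups $0,\ldots,i-1$.

A good selection requires the winner of some group $i\le R/2$ to beat the winners of groups $i+1,\ldots,i+\lfloor\sqrt R\rfloor$. In each of these matches, its advantage is at most $2/\sqrt R$, and $v_r\ge4/(zR)$. It therefore wins each with probability at most $\Phi(\sqrt z)$. Hence
$$\mathrm{PGS}\le(R/2+1)\,\Phi(\sqrt z)^{\lfloor\sqrt R\rfloor}\to0.\qquad\square$$

### B.3. Proof of Proposition 3

Fix $\xi>0$. The best alternative has variance zero. One alternative, the *spoiler*, has gap $(1+\xi)(1-x)$ and variance $\sigma^2$. The other $k-2$ have gap $1+\xi$ and variance zero. Assumption 1 holds.

With probability $\bar\Phi((1+\xi)x/\sqrt{v_0})$, the spoiler is seeded last. The best alternative is then seeded first, so the two meet in round 1. The spoiler wins with probability $\bar\Phi((1+\xi)(1-x)/\sqrt{v_1})$. It then loses in round 2 with probability $\bar\Phi((1+\xi)x/\sqrt{v_2})$, after which only bad alternatives remain. Letting $\xi\downarrow0$ proves the first claim.

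Under the recommended settings, $n_0\sim\eta/10$, $n_1\sim\eta/9$ and $n_2\sim8\eta/27$. Taking $x=n_1/(n_0+n_1+n_2)$ gives the exponent
$$\frac{n_1\delta^2}{2\sigma^2}\cdot\frac{n_0+n_2}{n_0+n_1+n_2}\sim\frac z{18}\cdot\frac{107}{137}.$$

For the unseeded procedure, Theorem 3 and the inequality $n_r\ge rn_1$ place $\lim_k\beta(\mathbf n)$ between $\bar\Phi(1/\sqrt{v_1})$ and $\sum_{r\ge1}e^{-r/(2v_1)}$. Both are $\exp(-(1+o(1))z/18)$. $\square$

## Appendix C: Proof of Theorem 4

Write $u(J)=\sum_{r\in J}u_r$, and similarly for other sequences.

*Values of $\Gamma$.* The constraints weaken as $\rho$ grows, so $\Gamma$ is nonincreasing. The singleton constraints give $u_r\le1$, so $\Gamma\ge1$. For $\rho\ge1/2$, the sequence $u_r\equiv1$ is feasible, because $1/j+(j-1)/2\ge1$ for all integers $j\ge1$.

For $\rho<1/2$, the constraint for $J=\{1,r\}$ gives $1/u_1+1/u_r\ge4/(u_1+u_r)\ge4(1-\rho)$. Hence
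$$\sum_{r\ge1}\frac{2^{-r}}{u_r}=\sum_{r\ge2}2^{-r}\left(\frac1{u_1}+\frac1{u_r}\right)\ge2(1-\rho).$$
The constant sequence $u_r=1/(2(1-\rho))$ has this objective value. Its constraint for $|J|=j$ reads $(j-2)((j+1)\rho-1)\ge0$, which holds for all $j$ when $1/4\le\rho\le1/2$.

For $\rho=0$, the constraints say that $\sum_ru_r\le1$. The Cauchy–Schwarz inequality gives $\Gamma(0)=(\sum_r2^{-r/2})^2=3+2\sqrt2$, attained with $u_r$ proportional to $2^{-r/2}$.

*Lower bound on $N^*$.* Take optimal schedules and put $w_r=2Lv_r$. Their budgets equal
$$\frac{4k\sigma^2L}{\delta^2}\sum_{r\le R}\frac{2^{-r}}{w_r}.$$
Pass to a subsequence along which the sum tends to its lower limit, which we may assume is finite.

Since $\beta(\mathbf n)\le\alpha$, Theorem 1 gives $I\ge(1-o(1))L$. Also $c(J)\le(|J|-1)\log k$. So for every fixed finite $J\neq\emptyset$,
$$\frac1{w(J)}+(|J|-1)\frac{\log k}L\ge1-o(1).$$
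In particular, $w_r\le1+o(1)$. Each $w_r$ is also bounded away from zero, because the sum is bounded. Along a further subsequence, $w_r\to u_r\in(0,1]$ for every $r$, and $u$ is feasible in Equation (8). By Fatou's lemma, the lower limit of the sum is at least $\Gamma(\rho)$.

*Upper bound on $N^*$.* Fix $\epsilon\in(0,1)$ and a feasible $u$ with finite objective value $G$. Let $m_t=\min_{r\le t}u_r$. Since $2^{-r}/u_r\to0$, we have $2^{-t}/m_t\to0$. Choose $t$ with $6\cdot2^{-t}/(\epsilon m_t)\le\epsilon$.

Let $\tilde u_1\ge\cdots\ge\tilde u_t$ be the first $t$ terms of $u$ in decreasing order. For $r>t$, let $\tilde u_r=\frac\epsilon2m_t(2/3)^{r-t}$. Then $\tilde u$ is nonincreasing and $\sum_{r>t}\tilde u_r=\epsilon m_t$. By the rearrangement inequality and the choice of $t$, $\sum_r2^{-r}/\tilde u_r\le G+\epsilon$. Use the schedule
$$n_r=\left\lceil\frac{2(1+2\epsilon)\sigma^2L}{\delta^2\tilde u_r}\right\rceil.$$
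It satisfies Assumption 2, and its budget is at most $(1+2\epsilon)(G+\epsilon)\,4k\sigma^2L/\delta^2+2k$.

It remains to bound $I$. For a set $J$ of rounds, let $J_0=J\cap\{1,\ldots,t\}$. If $J_0$ is empty, then $\tilde u(J)\le1$, so $1/(2v(J))\ge(1+2\epsilon)L$.

Otherwise, $\tilde u(J)\le(1+\epsilon)\tilde u(J_0)$, $\tilde u(J_0)\le t$, and $c(J)\ge(|J_0|-1)(\log k-t)$. Since $(1+2\epsilon)/(1+\epsilon)\ge1+\epsilon/2$,
$$\frac1L\left(\frac1{2v(J)}+c(J)\right)\ge\frac1{\tilde u(J_0)}+(|J_0|-1)\frac{\log k-t}L+\frac\epsilon{2t}.$$
There are finitely many sets $J_0$, and their constraints in Equation (8) are preserved by reordering the first $t$ terms. Hence $\liminf I/L\ge1+\epsilon/(2t)$.

By Theorem 2, $\beta(\mathbf n)\le\alpha$ eventually. Letting $\epsilon\downarrow0$ and $G\downarrow\Gamma(\rho)$ gives the upper bound. $\square$
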